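# Optimal Regret for Online Non-Convex Learning with Rank-$k$ Costs on $\ell_p$ Balls, $1<p\le 2$

Claude

*Autonomous unpublished manuscript*

The Online Recursive Weighting algorithm of Yang et al. learns arbitrary Lipschitz costs in $\mathbb R^n$ with regret $O(n\sqrt T)$. We determine how far the dimension factor can be lowered when each cost depends on at most $k$ linear functionals of the decision, which may change at every iteration. For every fixed $1<p\le2$ and all $1\le k\le\min\{n,T\}$, the full-information minimax regret for such 1-Lipschitz costs on the unit $\ell_p$ ball is
$$\Theta_p\Big(\sqrt{kT\,\ln\big(e\min\{n,T\}/k\big)}\Big).$$
Thus no guarantee of order $\sqrt T$ can be free of the ambient dimension, however small $k$ is. The lower bound comes from an adversary that reuses the norm of one comparator along a chain of nested random subspaces. The upper bound is non-constructive. The lower bound extends to $p=1$, where it gives $\Omega(\sqrt T\ln n)$ for rank-one costs on the simplex when $T\ge n\ge2$. We do not have a matching upper bound in that case.

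**Additional Key Words and Phrases:** online non-convex learning, minimax regret, lower bound, low-rank costs, chaining

## 1 INTRODUCTION

### 1.1 Background and Motivation

Yang et al. [16] showed that regret of order $\sqrt T$ does not require convexity. For $L$-Lipschitz costs on any set of diameter $D$ in $\mathbb R^n$, their Online Recursive Weighting (ORW) algorithm has regret at most $(4n+1)DL\sqrt T+2nDL$. Convex problems admit regret $O(DL\sqrt T)$ in every dimension [13]. The price of non-convexity therefore lies in the dimension factor.

Two application areas named in [16], support vector machines and portfolio selection, suggest that this factor could be much smaller. The ramp loss [5] depends on a classifier only through its margin on the current example. A utility of the current return depends on a portfolio through one linear functional, and a risk measure built from $k$ market factors depends on it through $k$.

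If these functionals were fixed and known, the problem would be $k$-dimensional and its regret would be $O(\sqrt{kT})$. They change with the data, however. This paper determines what that change costs.

### 1.2 Related Results

For general Lipschitz costs in fixed dimension, exponential weights gives regret $O(\sqrt{T\ln T})$ [7, 9]. The logarithm is removed in [16] and, with an optimization oracle, in [14]. Chaining [3, 12] gives $O(\sqrt{nT})$, so the endpoint $k=n$ of our result is known.

The closest work on low-rank costs concerns contraction inequalities. For rank-one costs on the Euclidean ball, the sequential contraction inequality of Rakhlin, Sridharan and Tewari [12, Corollary 5] gives regret $O(\sqrt T\ln^{3/2}T)$. The entropy bounds of Block, Dagan and Rakhlin [2] improve this to $O(\sqrt T\ln T)$. Their logarithm-free contraction theorem needs fat-shattering dimension $O(\delta^{-a})$ with $a<2$, while linear functions on the balls studied here have $a=2$. Maurer's vector contraction inequality [10] loses no logarithm, but it concerns functions fixed in advance.

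We know of no earlier lower bound for our problem, at fixed $p$, beyond the $\Omega(\sqrt{kT})$ obtained from $k$ fixed coordinates.

### 1.3 Our Contributions and Adopted Techniques

For fixed $1<p\le2$ and $1\le k\le\min\{n,T\}$, Theorems 4.1 and 5.1 show that the minimax regret for 1-Lipschitz rank-$k$ costs on the unit $\ell_p$ ball has order
$$\sqrt{kT\,\ln\big(e\min\{n,T\}/k\big)}.\tag{1}$$
The upper bound holds on every subset of the ball, convex or not. The lower bound has a universal constant and extends to $p=1$. For $p=2$ and $k=1$, the ramp loss alone forces the rate (1) when $n,T\ge2$ (Theorem 6.1).

The lower bound uses the fact that a non-convex cost can reward a comparator for lying in a subspace without fixing its position there. After collecting regret, the adversary keeps half of the dimensions, rotates them at random, and starts again with a whole unit sphere of candidates. A sign embedding moves this construction to $\ell_p$, and an error-correcting code supplies the factor $\sqrt k$.

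For the upper bound, we chain over $m\approx\ln(e\min\{n,T\}/k)$ scales. Treating the scales separately would lose a factor $m$. We construct online estimators whose errors at all scales are charged to one energy budget, which reduces the loss to $\sqrt m$. The ingredients taken from earlier work are information-theoretic chaining [1, 17], online ridge regression [15], Maurey's sampling method [11] and Lewis's change of basis [8].

### 1.4 Basic Notations and Organization

Throughout, $1\le p\le2$ and $1/p+1/q=1$. The unit ball of $\ell_p^n$ is $\mathcal B_p^n$ and the probability simplex is $\Delta_n$. An unmarked norm is the Euclidean or operator norm. The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$. Their values may change from line to line.

**Definition 1.** The class $\mathcal F_{p,k}$ of *rank-$k$ costs* consists of all $f:\mathbb R^n\to\mathbb R$ such that $|f(x)-f(y)|\le\|x-y\|_p$ for all $x,y$, and $f(x)=g(Ax)$ for some $A\in\mathbb R^{k\times n}$ and some function $g$.

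Section 2 states the problem. Section 3 constructs the adversary and Section 4 analyzes it. Section 5 proves the upper bound. Section 6 returns to the two applications, and Section 7 concludes.

## 2 PROBLEM SETTING

At iteration $t=1,\dots,T$, a possibly randomized algorithm $\mathfrak A$ chooses $x_t\in\mathcal K$ and then observes the entire cost $f_t\in\mathcal F$. With regret defined as in [16], the minimax regret is
$$R_T(\mathcal K,\mathcal F)\stackrel{\rm def}{=}\inf_{\mathfrak A}\ \sup_{f_1,\dots,f_T\in\mathcal F}\Big\{\sum_t\mathbb E f_t(x_t)-\inf_{x\in\mathcal K}\sum_tf_t(x)\Big\}.$$
Adding constants to the costs does not affect regret, so non-negativity is immaterial. Other radii and Lipschitz constants follow by scaling.

For lower bounds, we draw the costs at random, independently of the algorithm. If $\mathbb E[f_t(x)\mid f_1,\dots,f_{t-1}]=0$ for all $t$ and $x$, then every random comparator $X\in\mathcal K$ gives
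$$R_T(\mathcal K,\mathcal F)\ge-\mathbb E\sum_tf_t(X).\tag{2}$$

For upper bounds, we use sequential symmetrization [12, Theorem 7]. For $\mathcal K\subseteq\mathcal B_p^n$, it gives
$$R_T(\mathcal K,\mathcal F_{p,k})\le2\sup_{(f_t)}\ \mathbb E\max_{x\in\mathcal B_p^n}\sum_t\epsilon_tf_t(x).\tag{3}$$
Here the $\epsilon_t$ are independent fair signs, each $f_t\in\mathcal F_{p,k}$ is a function of $\epsilon_{<t}=(\epsilon_1,\dots,\epsilon_{t-1})$, and $f_t(0)=0$. Only the finite case of that theorem is needed. Both $\mathcal K$ and the normalized costs on the ball have finite $\delta$-nets, and passing to them adds at most $3\delta T$ to the regret.

## 3 THE NESTED-SUBSPACE ADVERSARY

The adversary needs a comparator that can record a long sequence of signs, each readable by a rank-one function. We first build such a comparator and then define the costs.

### 3.1 Sign Trees

**Definition 2.** A *sign tree* in $\ell_p^{n'}$ with margins $\gamma_1,\dots,\gamma_J>0$ has a random seed $\Omega$. To each $s\in\{\pm1\}^J$ it assigns tests $\chi_1,\dots,\chi_J:\mathbb R^{n'}\to[-1,1]$ and a witness $X\in\mathcal B_p^{n'}$ such that:

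1. $\gamma_j\chi_j\in\mathcal F_{p,1}$;
2. $\chi_j$ is determined by $(\Omega,s_{<j})$, and $X$ by $(\Omega,s)$;
3. $\mathbb E_\Omega|\chi_j(X)-s_j|\le1/8$ for every fixed $s$ and every $j$.

Its *capacity* is $G=\sum_j\gamma_j^2$.

**Example 1.** Take $n'=J=1$ and $X=(1+s_1)/2$, and let $\chi_1(x)$ be $2x-1$ clipped to $[-1,1]$. This is a sign tree with margin $1/2$.

### 3.2 Nested Subspaces

Fix $m\ge1$ and put $d_l=2^{m-l}$ for $0\le l\le m$. Let $O_0,\dots,O_m$ be independent Haar orthogonal matrices, with $O_l$ of order $d_l$.

Phase $l\in\{1,\dots,m\}$ records $d_l$ signs $s_{l,1},\dots,s_{l,d_l}$. Let $P_l$ be the $d_{l-1}\times d_l$ matrix whose $i$-th column is the basis vector $e_i$ if $s_{l,i}=1$, and $e_{d_l+i}$ otherwise. Define unit vectors in $\mathbb R^{d_0}$ by
$$b_{l,i}=O_0P_1O_1\cdots P_{l-1}O_{l-1}e_i\quad(i\le d_l),\qquad w=O_0P_1O_1\cdots P_mO_m .$$
The direction $b_{l,i}$ depends only on signs from earlier phases.

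For fixed signs, $w_l=O_lP_{l+1}O_{l+1}\cdots P_mO_m$ is uniform on the unit sphere of $\mathbb R^{d_l}$. All the factors are isometries, so
$$\langle b_{l,i},w\rangle=\langle e_i,P_lw_l\rangle=\begin{cases}(w_l)_i,&s_{l,i}=1,\\0,&s_{l,i}=-1.\end{cases}\tag{4}$$
Each of the $d_l$ signs can therefore be read, with good probability, at scale $d_l^{-1/2}$. Every phase will add a constant to the capacity.

### 3.3 Embedding into $\ell_p$

Fix an integer $r$ with $1\le r\le q$. Run $r$ independent copies of Section 3.2 one after another, with separate signs. Denote their final vectors by $w^1,\dots,w^r$.

Let $n_0=2^{m+21}$. Draw independent standard Gaussian vectors $g_1,\dots,g_{n_0}\in\mathbb R^{d_0}$, and put $\phi_h(v)=\operatorname{sign}\langle g_h,v\rangle$. The seed consists of these vectors and the orthogonal matrices.

We use $n'=2^{m+r+21}$ coordinates, indexed by $(h,\eta)\in\{1,\dots,n_0\}\times\{\pm1\}^r$. The witness is
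$$X(h,\eta)=n_0^{-1/p}\,\mathbf 1\big\{\eta=(\phi_h(w^1),\dots,\phi_h(w^r))\big\}.$$
For a direction $b$ in phase $l$ of copy $\rho$, the test is $\chi(x)=\varphi_l(\langle a,x\rangle)$, where
$$a(h,\eta)=n_0^{-1/q}\eta_\rho\phi_h(b),\qquad\varphi_l(z)=2\min\{1,64\sqrt{d_l}\,|z|\}-1.$$
We assign it the margin $1/(256\sqrt{d_l})$.

### 3.4 From Signs to Rank-$k$ Costs

Let $\mathcal C_0\subseteq\{\pm1\}^k$ be a maximal set with $|\langle v,v'\rangle|\le k/2$ for distinct members. By Hoeffding's inequality, each member excludes at most a fraction $2e^{-k/8}$ of the cube. Hence $2|\mathcal C_0|\ge e^{k/8}$. Put $\mathcal C=\mathcal C_0\cup(-\mathcal C_0)$ and
$$\psi_v(z)=\big(\langle v,z\rangle/k-3/4\big)_+,\qquad v\in\mathcal C,\ z\in[-1,1]^k.$$

**Algorithm 1 (the adversary).** The input is a sign tree in $\ell_p^{n'}$ with $kn'\le n$.

1. Create $k$ copies of the tree with independent seeds. Assign disjoint coordinate blocks $x^1,\dots,x^k\in\mathbb R^{n'}$ of $x$ to them.
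2. For $j=1,\dots,J$:
   - Let $\boldsymbol\chi_j(x)=\big(\chi_j^i(k^{1/p}x^i)\big)_{i\le k}$, where $\chi^i_j$ is the current test of copy $i$.
   - In each of the next $T_j=\lfloor T\gamma_j^2/G\rfloor$ iterations, draw fresh fair signs $\epsilon_{t,v}$ for $v\in\mathcal C_0$, set $\epsilon_{t,-v}=-\epsilon_{t,v}$, and play
   $$f_t(x)=-\gamma_j\sum_{v\in\mathcal C}\epsilon_{t,v}\,\psi_v(\boldsymbol\chi_j(x)).$$
   - Let $S_{j,v}$ be the sum of $\epsilon_{t,v}$ over these iterations, and let $v_j^*$ be the first maximizer of $S_{j,v}$. Give copy $i$ the sign $s_j=(v_j^*)_i$.
3. Play the zero cost in any remaining iterations.

## 4 REGRET ANALYSIS FOR THE NESTED-SUBSPACE ADVERSARY

**Theorem 4.1.** *Let $1\le p\le2$ and $1\le k\le\min\{n,T\}$. Put $\bar q=\min\{q,\ \ln(en/k),\ T/k\}$. Then*
$$R_T(\mathcal B_p^n,\mathcal F_{p,k})\ \ge\ c\sqrt{kT\,\bar q\,\ln\Big(e\min\Big\{\frac nk,\frac{T}{k\bar q}\Big\}\Big)}\ \ge\ c\sqrt{kT\ln\frac{e\min\{n,T\}}k}.$$
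*For $p=1$ and $k<n$, the same bounds hold on $\Delta_n$.*

**Remark 1.** (Comparison with convex costs) Mirror descent gives regret $O\big(\sqrt{T\min\{q,\ln(en)\}}\big)$ for convex costs of any rank [13]. When $T\ge n$, non-convexity in one changing direction therefore multiplies the regret by $\Omega(\sqrt{\ln n})$, uniformly over $p\in[1,2]$.

The analysis has two parts. We first verify the sign tree and then convert its capacity into regret.

**Lemma 4.2.** *Section 3.3 defines a sign tree with $G=2^{-16}mr$ and $\min_j\gamma_j^2/G\ge1/(r4^{m-1})$. Its witness is non-negative and has norm one.*

*Proof.* The witness has exactly $n_0$ nonzero entries, each equal to $n_0^{-1/p}$. Property 2 holds by construction. Property 1 holds because $\varphi_l$ is $128\sqrt{d_l}$-Lipschitz and $\|a\|_q=2^{r/q}\le2$.

For property 3, fix the signs and consider a test with direction $b$ and sign $s$, in phase $l$ of copy $\rho$. We have
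$$\langle a,X\rangle=\frac1{n_0}\sum_h\phi_h(b)\phi_h(w^\rho).$$
Condition on the orthogonal matrices. By the random-hyperplane formula [6], this average has mean $\mu=\frac2\pi\arcsin\langle b,w^\rho\rangle$. Its variance is at most $1/n_0$. Thus
$$\mathbb E|\chi(X)-\varphi_l(\mu)|\le128\sqrt{d_l/n_0}\le1/16.$$

If $s=-1$, then (4) gives $\mu=0$, so $\varphi_l(\mu)=s$. If $s=1$, then $|\mu|\ge|\langle b,w^\rho\rangle|/2$, so $\varphi_l(\mu)=s$ unless $|\langle b,w^\rho\rangle|<1/(32\sqrt{d_l})$. For $0<t<1$, a coordinate of a uniform unit vector in $\mathbb R^d$ has absolute value below $t/\sqrt d$ with probability at most $t$. By (4), $\mathbb E|\varphi_l(\mu)-s|\le2/32$. This proves property 3.

Each of the $mr$ phases contributes $2^{-16}$ to $G$. The smallest ratio $\gamma_j^2/G$ is $1/(mr2^{m-1})$, and $m\le2^{m-1}$. □

**Lemma 4.3.** *If a sign tree in $\ell_p^{n'}$ satisfies $kn'\le n$ and $T\min_j\gamma_j^2/G\ge k$, then Algorithm 1 plays costs in $\mathcal F_{p,k}$ and forces expected regret at least $c\sqrt{kTG}$.*

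*Proof.* For distinct $v,v'\in\mathcal C$ and $z\in[-1,1]^k$,
$$\langle v+v',z\rangle\le\|v+v'\|_1=k+\langle v,v'\rangle\le3k/2.$$
So at most one $\psi_v$ is nonzero at each point of the cube. Integrating along a segment gives, for any real coefficients $S_v$,
$$\Big|\sum_vS_v\big(\psi_v(z)-\psi_v(z')\big)\Big|\le\max_v|S_v|\cdot\frac{\|z-z'\|_1}k.\tag{5}$$
By Hölder's inequality,
$$\frac{\gamma_j}k\|\boldsymbol\chi_j(x)-\boldsymbol\chi_j(y)\|_1\le k^{1/p-1}\sum_i\|x^i-y^i\|_p\le\|x-y\|_p.$$
Hence each $f_t$ is 1-Lipschitz. It depends on at most $k$ linear functionals and has conditional mean zero, so (2) applies.

Take the comparator $X=k^{-1/p}(X^1,\dots,X^k)\in\mathcal B_p^n$, formed from the $k$ witnesses and padded with zeros. Write $S_j^*=S_{j,v_j^*}=\max_v|S_{j,v}|$. Applying (5) with $z'=v_j^*$, the sum of $-f_t(X)$ over the $j$-th group of iterations is at least
$$\gamma_jS_j^*\Big(\frac14-\frac{\|\boldsymbol\chi_j(X)-v_j^*\|_1}k\Big).$$
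Conditioning on all the $\epsilon_{t,v}$ fixes the signs given to the trees and leaves the law of the seeds unchanged. By property 3, the expectation of this expression is at least $\gamma_j\mathbb ES_j^*/8$.

We use the standard fact that the largest absolute endpoint of $M$ independent simple random walks of length $N$ has mean at least $c\min\{N,\sqrt{N\ln(2M)}\}$. Since $T_j\ge k$ and $\ln(2|\mathcal C_0|)\ge k/8$, it gives $\mathbb ES_j^*\ge c\sqrt{kT_j}$. Finally, $T_j\ge T\gamma_j^2/(2G)$, so
$$\sum_j\gamma_j\sqrt{kT_j}\ge\sqrt{kTG/2}.\qquad\square$$

*Proof of Theorem 4.1.* If $n/k<2^{42}$, the claimed bound has order $\sqrt{kT}$, and Lemma 4.3 applied to Example 1 proves it. Otherwise choose
$$r=\lceil\bar q/8\rceil,\qquad m=1+\Big\lfloor\tfrac18\log_2\min\Big\{\frac nk,\frac T{k\bar q}\Big\}\Big\rfloor.$$
Then $r\le\bar q\le q$. Both $m$ and $r$ are at most $\frac14\log_2(n/k)$, so $k2^{m+r+21}\le n$. Also $r4^{m-1}\le T/k$. Lemmas 4.2 and 4.3 give regret at least $c\sqrt{kTmr}$, which is the first inequality. The second holds because $\bar q\ge1$ and $x\ln(eT/(kx))$ increases on $[1,T/k]$.

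For $p=1$, the comparator built from Lemma 4.2 lies in $\Delta_n$. The one built from Example 1 does so once its missing mass is placed on an unused coordinate. □

## 5 A MATCHING UPPER BOUND

**Theorem 5.1.** *Let $1<p\le2$ and $1\le k\le\min\{n,T\}$. For every nonempty $\mathcal K\subseteq\mathcal B_p^n$,*
$$R_T(\mathcal K,\mathcal F_{p,k})\le C_p\sqrt{kT\ln\big(e\min\{n,T\}/k\big)}.$$

Fix costs $f_t$ as in (3), and let $W=W(\epsilon)\in\mathcal B_p^n$ attain the maximum there. In this section,
$$m=\lceil\log_2(2\min\{n,T\}/k)\rceil,\qquad\theta_l=\frac{4^{-l}}{mk}\quad(l\ge0).$$
It suffices to show that $\mathbb E\sum_t\epsilon_tf_t(W)\le C_p\sqrt{mkT}$.

### 5.1 Chaining with Messages

An *estimator* draws messages $Y=(Y_1,\dots,Y_T)$ from a law $P_\epsilon$ that may depend on all the signs. It outputs numbers $\hat f_t$ determined by $(\epsilon_{<t},Y_{\le t})$.

- Its *error* is $\mathbb E\sum_t(\hat f_t-f_t(W))^2$.
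- Its *information* is at most $I$ if $\mathbb E\,\mathrm{KL}(P_\epsilon\|Q_\epsilon)\le I$ for some causal reference $Q_\epsilon$. Causal means that the law of $Y_{\le t}$ under $Q_\epsilon$ depends only on $\epsilon_{<t}$.

The next lemma is a sequential form of the chaining in [1, 17].

**Lemma 5.2.** *Let estimators $0,\dots,J$ have information at most $I_j$ and error at most $E_j$. If estimator $0$ outputs zero, then*
$$\mathbb E\sum_t\epsilon_tf_t(W)\le2\sum_{j=1}^J\sqrt{(I_j+I_{j-1})(E_j+E_{j-1})}+\sqrt{TE_J}.$$

*Proof.* Run estimators $j-1$ and $j$ independently given $\epsilon$, and let $Y$ denote their joint messages. The product reference is causal, and the divergences add. Under this reference, $\epsilon_t$ is a fair sign independent of $(\epsilon_{<t},Y_{\le t})$.

Put $\mu_t=\mathbb E[\epsilon_t\mid\epsilon_{<t},Y_{\le t}]$. The chain rule, in the order $Y_1,\epsilon_1,Y_2,\epsilon_2,\dots$, and Pinsker's inequality give $\sum_t\mathbb E\mu_t^2\le2(I_j+I_{j-1})$. Therefore
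$$\mathbb E\sum_t\epsilon_t(\hat f_t^j-\hat f_t^{j-1})=\mathbb E\sum_t\mu_t(\hat f_t^j-\hat f_t^{j-1})\le\sqrt{2(I_j+I_{j-1})}\sqrt{2(E_j+E_{j-1})}.$$
Sum over $j$. The remainder $\mathbb E\sum_t\epsilon_t(f_t(W)-\hat f_t^J)$ is at most $\sqrt{TE_J}$ by Cauchy–Schwarz. □

The main step is the following lemma, proved in Sections 5.2–5.4.

**Lemma 5.3.** *There are numbers $\beta_0,\dots,\beta_m\ge0$ with $\sum_l\beta_l\le C_p$, and for each $0\le l\le m$ an estimator satisfying*
$$I_l\le C_p\,k4^l(1+m\beta_l),\qquad E_l\le C_p\,\frac Tm4^{-l}(1+m\beta_l).\tag{6}$$

### 5.2 Splitting the Columns

**Lemma 5.4.** *Every $f\in\mathcal F_{p,k}$ can be written as $g(Ax)$, where $g$ is 1-Lipschitz in the Euclidean norm and the columns of $A\in\mathbb R^{k\times n}$ satisfy $(\sum_i\|A^i\|^q)^{1/q}\le\sqrt k$.*

This follows from Lewis's change of basis [8], as shown in Appendix A.1. Write $f_t(x)=g_t(A_tx)$ in this form.

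Let $U=2^{q+1}$, and fix an integer $M\ge U/\theta_{m+n}$. For $t=1,\dots,T$ in turn, stack $M$ copies of $A_t/\sqrt{MkT}$. The repetition serves only to make individual rows small. Denote the resulting rows by $a_\tau$ and the Euclidean norms of the resulting columns by $\nu_i$. Lemma 5.4 and the triangle inequality in $\ell_{q/2}$ give
$$\|a_\tau\|_q^2\le1/M,\qquad\sum_i\nu_i^q\le1.$$

We will estimate $z=(\langle a_\tau,W\rangle)_\tau$. Given an estimate $\hat z$, average the $M$ copies belonging to iteration $t$, multiply by $\sqrt{MkT}$, and apply $g_t$. The resulting $\hat f_t$ satisfy
$$\sum_t(\hat f_t-f_t(W))^2\le kT\|\hat z-z\|^2.\tag{7}$$

The norms $\nu_i$ are not known in advance, so we cut each column into pieces. Put $b_h=2^hn^{-1/q}$. The *generation* $h(\tau,i)$ is the least $h\ge0$ with $\sum_{\tau'\le\tau}a_{\tau'i}^2\le b_h^2$. There is a *piece* $\alpha=(i,h)$ for each $h$ from zero to the final generation of column $i$. It is *born* at the first row with $h(\tau,i)\ge h$.

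Let $v_\alpha$ be column $i$, restricted to its entries of generation $h$ and divided by $b_h$. Define
$$u_\alpha=b_h^q,\qquad F_\alpha=W_i\,u_\alpha^{-1/p}.$$
Then $\|v_\alpha\|\le1$ and $z=\sum_\alpha u_\alpha F_\alpha v_\alpha$.

Within a column, the weights $u_\alpha$ grow by factors $2^q\ge4$, and the last is at most $\max\{1/n,(2\nu_i)^q\}$. Also, $|F_\alpha|>\lambda$ means $u_\alpha<|W_i|^p\lambda^{-p}$. Summing geometric series gives
$$\sum_\alpha u_\alpha\le\tfrac43(1+2^q)\le U,\qquad\sum_{\alpha:|F_\alpha|>\lambda}u_\alpha\le\tfrac43\lambda^{-p}.$$

Let $\mathcal S_0=\{\alpha:|F_\alpha|\le1\}$ and, for $j\ge1$, let $\mathcal S_j=\{\alpha:2^{j-1}<|F_\alpha|\le2^j\}$. Since $|F_\alpha|\le n$, only $j\le n$ occurs. Define
$$z^{(j)}=\sum_{\alpha\in\mathcal S_j}u_\alpha F_\alpha v_\alpha,\qquad\Gamma_j=\sum_{\alpha\in\mathcal S_j}u_\alpha v_\alpha v_\alpha^\top,\qquad\Gamma=\sum_j\Gamma_j.$$
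The preceding bounds imply
$$\operatorname{tr}\Gamma\le U,\qquad\operatorname{tr}\Gamma_j\le\sum_{\alpha\in\mathcal S_j}u_\alpha\le U2^{-jp},\qquad\sum_\alpha u_\alpha|F_\alpha|\le K\stackrel{\rm def}{=}\frac U{1-2^{1-p}}.\tag{8}$$
By Hölder's inequality,
$$\Gamma_{\tau\tau}=\sum_ib_{h(\tau,i)}^{q-2}a_{\tau i}^2\le U^{1-2/q}\|a_\tau\|_q^2\le\theta_{m+n}.$$
The leading $\tau\times\tau$ block of $\Gamma$ is determined by $a_1,\dots,a_\tau$.

### 5.3 Causal Filters with a Common Energy Budget

Define a lower triangular matrix $H_l$ as follows. Its row $\tau$ is the vector $x$ that minimizes $x^\top(\Gamma+\theta_l\mathrm{Id})x$ subject to $x_\tau=1$ and $x_{\tau'}=0$ for $\tau'>\tau$. This is the residual filter of online ridge regression. Its row $\tau$ is determined by $a_1,\dots,a_\tau$. Put $B_{l,j}=H_l-H_{l+j}$.

**Lemma 5.5.** *For every $\epsilon$:*

(a) $H_l(\Gamma+\theta_l\mathrm{Id})H_l^\top\preceq2\theta_l\mathrm{Id}$ *for* $l\le m+n$;

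(b) $\sum_{l\ge0}\theta_l\|\mathrm{Id}-H_l\|_F^2\le\frac43\operatorname{tr}\Gamma$;

(c) $\sum_{l=0}^m\operatorname{tr}(B_{l,j}\Gamma_jB_{l,j}^\top)\le(16j+11)\operatorname{tr}\Gamma_j+6\cdot4^{-j}\operatorname{tr}\Gamma$ *for* $j\le n$.

*Proof.* Write the minimum defining row $\tau$ as $\theta_l+\kappa_{\tau,l}$. For the minimizer $x$,
$$\kappa_{\tau,l}=x^\top\Gamma x+\theta_l\|x-e_\tau\|^2\in[0,\Gamma_{\tau\tau}],$$
where the upper bound comes from the feasible point $e_\tau$. By the optimality conditions, distinct rows of $H_l$ are orthogonal with respect to $\Gamma+\theta_l\mathrm{Id}$. The matrix in (a) is thus diagonal, with entries at most $\theta_l+\Gamma_{\tau\tau}\le2\theta_l$.

Using the same $x$ at level $l+1$ gives $\kappa_{\tau,l+1}\le\kappa_{\tau,l}-\frac34\theta_l\|x-e_\tau\|^2$. Summing over $l$ and $\tau$ proves (b).

For (c), expand each trace as $\sum\lambda\|B_{l,j}v\|^2$ over an orthonormal eigenbasis of $\Gamma_j$, with eigenpairs $(\lambda,v)$. The terms with $\lambda\le\theta_{l+2j}$ contribute at most
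$$\theta_{l+2j}\|B_{l,j}\|_F^2\le2\cdot4^{-j}\big(\theta_l\|\mathrm{Id}-H_l\|_F^2+\theta_{l+j}\|\mathrm{Id}-H_{l+j}\|_F^2\big).$$
By (b), their sum over $l$ is at most $6\cdot4^{-j}\operatorname{tr}\Gamma$.

For the other terms, (a) and $\Gamma_j\preceq\Gamma$ give
$$H_l^\top H_l\preceq2\theta_l(\Gamma+\theta_l\mathrm{Id})^{-1}\preceq2\theta_l(\Gamma_j+\theta_l\mathrm{Id})^{-1}.$$
The same holds at level $l+j$, so $\|B_{l,j}v\|^2\le8\min\{1,\theta_l/\lambda\}$. For a fixed $\lambda$, at most $2j$ levels satisfy $\theta_{l+2j}<\lambda\le\theta_l$. The ratios $\theta_l/\lambda$ that are below one sum to at most $4/3$. This eigenvalue therefore contributes at most $8(2j+4/3)\lambda$, which proves (c). □

### 5.4 The Estimators

*Proof of Lemma 5.3.* Fix $l\le m$, and put $N=k4^l=1/(m\theta_l)$ and $\sigma^2=m\theta_l^2$. We estimate $H_lz$ by sampling and $(\mathrm{Id}-H_l)z$ from noisy observations.

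*Sampling.* Draw a piece $\alpha$ with probability $u_\alpha|F_\alpha|/K$, and a null symbol with the remaining probability. For $\alpha\in\mathcal S_j$, set $\zeta=K\operatorname{sign}(F_\alpha)B_{l,j}v_\alpha$. For the null symbol, set $\zeta=0$. Then
$$\mathbb E[\zeta\mid\epsilon]=\sum_jB_{l,j}z^{(j)},\qquad\mathbb E[\|\zeta\|^2\mid\epsilon]\le K\sum_j2^j\operatorname{tr}(B_{l,j}\Gamma_jB_{l,j}^\top).\tag{9}$$

To encode the sample, assign consecutive subintervals of $[0,U]$, of lengths $u_\alpha$, to the pieces in order of birth. Break ties lexicographically. The code consists of $j$, the sign of $F_\alpha$, and a uniform point $\omega$ in the interval of $\alpha$.

Entry $\tau$ of $\zeta$ can be decoded from this code and $a_1,\dots,a_\tau$. If $\omega$ has been assigned by row $\tau$, then the piece and the first $\tau$ entries of $v_\alpha$ are known. Otherwise those entries vanish, and the decoder outputs zero. The same rule defines the decoder on arbitrary codes.

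*The estimator.* Send $N$ independent codes in $Y_1$, and let $\bar\zeta$ be the average of the decoded vectors. Let $y=z+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. Include in $Y_t$ the entries of $y$ that belong to iteration $t$. Set
$$\hat z=(\mathrm{Id}-H_l)y+\bar\zeta.$$
The matrix $\mathrm{Id}-H_l$ is strictly lower triangular. So $\hat z_\tau$ depends only on the codes, on $y_{<\tau}$, and on $a_{\le\tau}$. The outputs in (7) thus define an estimator.

*Error.* We have
$$z-\hat z=\sum_jH_{l+j}z^{(j)}+\big(\mathbb E[\zeta\mid\epsilon]-\bar\zeta\big)-\sigma(\mathrm{Id}-H_l)\xi.$$
By Cauchy–Schwarz, Lemma 5.5(a) and (8),
$$\|H_{l+j}z^{(j)}\|^2\le\|H_{l+j}\Gamma H_{l+j}^\top\|\sum_{\alpha\in\mathcal S_j}u_\alpha F_\alpha^2\le2\theta_{l+j}\,4^jU2^{-jp}=2U\theta_l2^{-jp}.$$
The first term of $z-\hat z$ therefore has squared norm at most $C_p\theta_l$. Define
$$\beta_l=\mathbb E\Big[\theta_l\|\mathrm{Id}-H_l\|_F^2+\sum_j2^j\operatorname{tr}(B_{l,j}\Gamma_jB_{l,j}^\top)\Big].$$
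Given $\epsilon$, the other two terms are independent and centered. Using (9) and $1/N=\sigma^2/\theta_l=m\theta_l$, we obtain
$$\mathbb E\|z-\hat z\|^2\le C_p\theta_l(1+m\beta_l).\tag{10}$$
With (7), this is the error bound in (6). Since $p>1$, Lemma 5.5(b), Lemma 5.5(c) and (8) also give
$$\sum_{l=0}^m\beta_l\le\tfrac43U+U\sum_{j\ge0}\big((16j+11)2^{-j(p-1)}+6\cdot2^{-j}\big)\le C_p.$$

*Information.* Under the reference, draw the codes independently. Each is null with probability $1/2$. Otherwise it consists of a uniform $\omega\in[0,U]$, a fair sign, and an index $j\ge0$ of probability $2^{-j-1}$. Then draw the $y_\tau$ in order, from normal laws with mean $\hat z_\tau$ and variance $\sigma^2$. This reference is causal.

The likelihood ratio of a null code is at most $2$. That of a code with index $j$ is at most $8U4^j/K\le8\cdot4^j$. By (8), index $j$ is sent with probability at most $2^{-j(p-1)}$. Each code thus contributes at most $C_p$ to the divergence. By the chain rule and (10),
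$$I_l\le C_pN+\frac{\mathbb E\|z-\hat z\|^2}{2\sigma^2}\le C_pN(1+m\beta_l).\qquad\square$$

### 5.5 Regret Analysis

*Proof of Theorem 5.1.* Apply Lemma 5.2 to the zero estimator followed by the estimators of Lemma 5.3. The zero estimator has no information and error at most $T$. The first link therefore contributes at most $C_p\sqrt{mkT}$. By (6), the next $m$ links contribute at most
$$C_p\sqrt{kT/m}\sum_{l=1}^m(2+m\beta_l+m\beta_{l-1})\le C_p\sqrt{mkT}.\tag{11}$$

If $T\le n$, stop here. The remainder is $\sqrt{TE_m}\le C_pT2^{-m}\le C_pk\le C_p\sqrt{kT}$.

If $n<T$, continue with levels $l>m$. At level $l$, send the point $\hat W$ nearest to $W$ in a $(2^{-l}/\sqrt m)$-net of $\mathcal B_p^n$ in the $\ell_p$ norm, and output $f_t(\hat W)$. The volume bound for nets and a uniform reference give
$$I_l\le n\ln(3\cdot2^l\sqrt m)\le Cnl,\qquad E_l\le T4^{-l}/m.$$
Since $n\le k2^m$, level $m+1$ satisfies (6) with $\beta_{m+1}=0$, so its link is bounded as in (11). The later links sum to at most
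$$C\sum_{l\ge m+2}2^{-l}\sqrt{nlT/m}\le C2^{-m}\sqrt{nT}\le C\sqrt{kT},$$
and the remainder tends to zero. Together with (3), this proves the theorem. □

## 6 EXTENSIONS AND REMAINING QUESTIONS

### 6.1 The Ramp Loss

The costs in Algorithm 1 were designed for the proof. For $p=2$ and $k=1$, a standard loss is equally hard. Let $\mathcal F_{\rm ramp}\subseteq\mathcal F_{2,1}$ consist of the costs
$$x\mapsto\min\{1,(1-\langle a,x\rangle)_+\},\qquad\|a\|\le1.$$

**Theorem 6.1.** *For $n,T\ge2$, $\ R_T(\mathcal B_2^n,\mathcal F_{\rm ramp})=\Theta\big(\sqrt{T\ln\min\{n,T\}}\big)$.*

The proof is in Appendix A.2. The hinge loss has regret $O(\sqrt T)$ on the same examples, so truncating it costs an unbounded factor. Together with (3), this also shows that the logarithmic factor in [12, Corollary 5] cannot be removed entirely.

### 6.2 Portfolio Selection

Rank-one costs on $\Delta_n$ are Lipschitz functions of the portfolio return, with bounded asset returns. For $T\ge n\ge2$, Theorem 4.1 gives
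$$R_T(\Delta_n,\mathcal F_{1,1})\ge c\sqrt T\,\ln n.$$
Convex costs admit $O(\sqrt{T\ln n})$, so the familiar experts rate does not survive non-convexity.

We have not matched this lower bound. The constant in Theorem 5.1 diverges as $p\to1$, and the optimal rate on the simplex is left open.

## 7 CONCLUSION

For Lipschitz rank-$k$ costs on $\ell_p$ balls with fixed $1<p\le2$ and $k\le\min\{n,T\}$, the best possible factor in front of $\sqrt T$ has order $\sqrt{k\ln(e\min\{n,T\}/k)}$. Low rank removes the polynomial dependence on $n$ found in the ORW guarantee, but a logarithmic dependence must remain. Our upper bound rests on a minimax argument. An explicit algorithm with this regret remains to be found.

## A PROOFS

### A.1 Proof of Lemma 5.4

Constant functions are trivial. Otherwise we may assume that $A$ has full row rank $k$, since a smaller rank gives a stronger bound and zero rows can be appended.

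Minimize $\sum_i\|SA^i\|^q$ over matrices $S$ of determinant one. The minimum is attained because the columns span $\mathbb R^k$. Replace $A$ by $SA$. The first-order condition says that $\sum_i\|A^i\|^{q-2}A^i(A^i)^\top$ is a multiple of the identity, where zero columns are omitted. Rescale $A$ so that this matrix is the identity. Taking traces gives $\sum_i\|A^i\|^q=k$.

For $z\in\mathbb R^k$, define $x(z)_i=\|A^i\|^{q-2}\langle A^i,z\rangle$. This map is linear, and $Ax(z)=z$. Put $\mu_i=\|A^i\|^q$ and $t_i=\langle A^i,z\rangle/\|A^i\|$. Then $\sum_i\mu_it_i^2=\|z\|^2$, and Hölder's inequality gives
$$\|x(z)\|_p^p=\sum_i\mu_i|t_i|^p\le k^{1-p/2}\|z\|^p.$$
Hence $g(z)=f(x(z))$ is $k^{1/p-1/2}$-Lipschitz, and $f(x)=g(Ax)$. Moving this factor from $g$ to $A$ makes $g$ 1-Lipschitz and gives
$$\Big(\sum_i\|A^i\|^q\Big)^{1/q}=k^{1/p-1/2+1/q}=\sqrt k.\qquad\square$$

### A.2 Proof of Theorem 6.1

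The upper bound is a case of Theorem 5.1. For the lower bound, note that on the unit ball the ramp loss equals $1-\langle a,x\rangle_+$. We call $\langle a,x\rangle_+$ the gain.

*The adversary.* Let $m=\max\{1,\lfloor\frac12\log_2\min\{n,T\}\rfloor\}$ and $N=\lfloor T/m\rfloor\ge2^m$. Start with a subspace of dimension $2^m$, and run $m$ phases of $N$ iterations each. Use $a=0$ afterwards.

In a phase with current subspace $V$ of dimension $d$, draw an $N\times d$ standard Gaussian matrix $Z$ with rows in $V$. Present its normalized rows $a_t$ as the examples. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Z^\top Z$. The next subspace $V'$ is spanned by the top $d/2$ eigenvectors.

The comparator is a uniform unit vector in the final subspace. By rotation invariance, given any phase and all earlier ones, it is uniform on the unit sphere of that phase's $V'$.

*The advantage in one phase.* Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^d$, independent of the eigenvalues. Put $\mu_d=\mathbb E(\vartheta_1)_+\ge c/\sqrt d$ and
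$$\Lambda_0=\sum_{i\le d/2}\vartheta_i^2,\qquad\Lambda=\frac{\sum_{i\le d/2}\lambda_i\vartheta_i^2}{\sum_i\lambda_i\vartheta_i^2}.$$
The player's expected gain per iteration is at most $\mu_d=\mu_{d/2}\mathbb E\sqrt{\Lambda_0}$.

The left singular vectors of $Z$ form a Haar frame independent of its singular values, and each row of this frame has a uniform direction. So the squared length of the projection of $a_t$ onto $V'$ has the law of $\Lambda$. The comparator's expected gain per iteration is therefore $\mu_{d/2}\mathbb E\sqrt\Lambda$.

Now
$$\Lambda-\Lambda_0=\frac{\sum_{i\le d/2<j}(\lambda_i-\lambda_j)\vartheta_i^2\vartheta_j^2}{\sum_i\lambda_i\vartheta_i^2}\ge0.$$
Since $\Lambda\le1$, we have $\sqrt\Lambda-\sqrt{\Lambda_0}\ge(\Lambda-\Lambda_0)/2$. Also $\mathbb E\vartheta_i^2\vartheta_j^2=1/(d(d+2))$ for $i\ne j$. Hence
$$\mathbb E\big(\sqrt\Lambda-\sqrt{\Lambda_0}\big)\ge\frac1{4(d+2)}\,\mathbb E\,\frac{\sum_{i\le d/2}\lambda_i-\sum_{j>d/2}\lambda_j}{\lambda_1}.\tag{12}$$

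*The spectral spread.* Split $Z=[Z_1\ Z_2]$ into equal column blocks, and put $S=Z_1^\top Z_2$. For orthogonal $Q$, the matrix $\left(\begin{smallmatrix}0&Q\\Q^\top&0\end{smallmatrix}\right)$ has eigenvalues $\pm1$, each with multiplicity $d/2$. Pairing it with $Z^\top Z$ and maximizing over $Q$ shows that the numerator in (12) is at least $2\|S\|_*$, where $\|\cdot\|_*$ is the trace norm.

Every entry of $S$ has expected absolute value at least $c\sqrt N$, so $\mathbb E\|S\|_F\ge cd\sqrt N$. Given $Z_1$, the matrix $S$ has the law of $(Z_1^\top Z_1)^{1/2}$ times a standard Gaussian matrix of order $d/2$.

The norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [4]. Since $N\ge d$, this gives $\mathbb E\|S\|^2\le CNd$ and $\mathbb E\lambda_1^2\le CN^2$. Using $\|S\|_F^2\le\|S\|_*\|S\|$ and Cauchy–Schwarz,
$$\mathbb E\frac{\|S\|_*}{\lambda_1}\ge\frac{(\mathbb E\|S\|_F)^2}{\mathbb E[\lambda_1\|S\|]}\ge c\,d\sqrt{d/N}.$$

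The right side of (12) is thus at least $c\sqrt{d/N}$. Each phase contributes expected regret at least $cN\mu_{d/2}\sqrt{d/N}\ge c\sqrt N$. The total is at least $cm\sqrt N\ge c\sqrt{mT}$. □
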